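\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\VL}{V_{L/D}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\begin{document}
\begin{center}
{\bf Maximum Range Flight Between Two Altitudes:\\
An Asymptotically Sharp Bound and a Threshold for Level Flight}
\par\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}:
For the point-mass equations of a jet with a parabolic drag polar and constant
specific fuel consumption in a still exponential atmosphere, we prove an explicit
bound on the range of all flights within an altitude layer, whatever thrust and
lift they use. It holds if the thickness of the layer plus the kinetic energy
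height at best glide speed is at most 1.6 scale heights. The other results concern
periodic flights at frozen weight. With zero idle thrust and any fixed limit on
the thrust-to-weight ratio, the bound is approached as the maximal lift-to-drag
ratio $E$ tends to infinity, and the relative gap has the exact order $E^{-2/3}$.
With thrust limits that are fixed multiples of the cruise drag, we find the
leading term of the best possible fuel saving in layers of dimensionless thickness
$E^{-4}\ll\delta\ll1$. We also determine the critical thickness below which
classical level flight beats all other periodic flights. If the thrust reserve
exceeds an explicit value, this thickness is asymptotic to a constant times
$E^{-4}$. The constant comes from a variational problem, which we solve explicitly
for sufficiently wide thrust limits.

%****************************************************************
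\section{Introduction}

If a jet must stay below a given altitude and has enough thrust there, the
textbook rule for maximal range is to fly level at that altitude with a speed
$V_0$ that is $\sqrt[4]{3}$ times the speed $\VL$ of best lift-to-drag ratio
\cite{hull}. Schaback \cite{schaback} extends this speed rule to quasi-steady
climbs and descents, and he recommends $V_0$ for the level sections imposed by Air
Traffic Control.

It has been known for fifty years that steady flight can be beaten. In the
energy-state approximation \cite{rutowski,bryson} the set of attainable velocities
need not be convex \cite{zagalsky}, and a {\em chattering cruise} that jumps
between two states of equal energy can use less fuel than any steady cruise
\cite{gilbert-parsons,houlihan}; see also \cite{gilbert}. For the point-mass
equations, Speyer \cite{speyer76} showed by a second-variation test that steady
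cruise can fail to be optimal. Periodic trajectories for particular aircraft were
studied in \cite{gilbert-lyons,grimm,sachs,menon}, and \cite{speyer96} is a
survey. Recent work such as \cite{cots,jafari} applies the maximum principle to
reduced models.

This leaves two questions. How much can unsteady flight gain at best, and when is
there nothing to gain? A computed trajectory bounds the gain only from below, and
a second-variation test is local. The energy-state value is not a bound a priori,
because it evaluates drag with lift equal to weight, while a maneuvering aircraft
can unload its wing. We know of no earlier answer that covers all maneuvers in an
altitude layer. This paper gives answers for the drag polar and the atmosphere of
\cite{schaback}, with inertia restored and with constant specific fuel
consumption.

After the model in Section~\ref{SecModel}, Section~\ref{SecBound} shows that one
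extra term in the classical formula accounts for all maneuvers. Let $D(V)$ be the
drag in level flight at the top of a layer of thickness $\Delta$, let $C$ be the
specific fuel consumption, and let $H$ be the scale height. If
$\Delta+\VL^2/(2g)\le1.6H$, then, up to explicit boundary terms, no flight in the
layer covers more distance per unit of fuel than
$$
\max_{V>0}\frac{\sqrt{V^2+2g\Delta}}{C\,D(V)}.
$$
This is the value of a chattering cruise with unlimited thrust. What is new is
that it bounds the point-mass model exactly, for every lift-to-drag ratio and with
decreasing weight.

The remaining sections treat periodic flights at frozen weight, as is customary in
the literature on periodic cruise. Section~\ref{SecSharp} shows that, with zero
idle thrust and a fixed limit on the thrust-to-weight ratio, the bound is
approached at the exact rate $E^{-2/3}$ as the maximal lift-to-drag ratio $E$
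grows. Section~\ref{SecThrust} restricts thrust to between $1-\alpha$ and
$1+\beta$ times the cruise drag. With $F=V_0^2/(gH)$ and $\delta=g\Delta/V_0^2$,
the fraction of fuel that can be saved in a thin layer is then at most
$$
\frac{\alpha\,(\beta-F/2)_+}{\alpha+\beta}\,\delta+O(\delta^2),
$$
and the leading term is sharp for $E^{-4}\ll\delta\ll1$.

In still thinner layers, the drag caused by pulling up and pushing over cancels
the gain. Sections~\ref{SecVP} and~\ref{SecLevel} find the critical thickness
$\Delta^*$ below which level flight at $V_0$ is globally optimal, in the limit
$E\to\infty$ with $F,\alpha,\beta$ fixed. If $\alpha\ge3.5F$ and $\beta\ge4.5F$,
the result for an aircraft of weight $W$ is
$$
\Delta^*\sim\kappa\left(\frac{D(V_0)}{W}\right)^4\frac{V_0^4}{g^2H},
\qquad\kappa\approx56.3 .
$$

Upper bounds on range are proved by adding total derivatives until the integrand
has a sign, as with storage functions for dissipative systems \cite{willems}.
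Numerical examples are plain evaluations of our formulas for $C_{D_0}=0.024$,
$K=0.073$, and $H=9042$~m, the business jet data used in \cite{schaback}.

%****************************************************************
\section{Point-Mass Flight}\label{SecModel}

With distance $x$, altitude $h$, true airspeed $V$, flight path angle $\gamma$,
weight $W$, and thrust $T$, the point-mass equations \cite{hull} read
\begin{equation}\label{eqPM}
\begin{gathered}
\dot x=V\cos\gamma,\qquad \dot h=V\sin\gamma,\qquad \dot W=-CT,\\
\frac Wg\dot V=T-D-W\sin\gamma,\qquad \frac WgV\dot\gamma=L-W\cos\gamma,
\end{gathered}
\end{equation}
where lift and drag are
$$
L=\tfrac12C_L\rho V^2S,\qquad D=\tfrac12(C_{D_0}+KC_L^2)\rho V^2S .
$$
Here $C,S,C_{D_0},K,g$ are positive constants. The quasi-steady model of
\cite{schaback} replaces the left-hand sides in the second line of \eqref{eqPM} by
zero. We consider a {\em layer} with {\em ceiling} $h_c$ and thickness $\Delta>0$,
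$$
h_c-\Delta\le h\le h_c,\qquad \rho(h)=\rho_c\exp((h_c-h)/H),
$$
and call its lower boundary the {\em floor}.

A {\em flight} is a Lipschitz solution of \eqref{eqPM} on a compact time interval
that stays in the layer, has $V,W>0$, and uses bounded measurable controls $T\ge0$
and $C_L$. Steep dives, ballistic arcs, and loops are allowed. The {\em range} $X$
is the increment of $x$. A {\em cycle} is defined in the same way, except that $W$
is held constant, that $h$, $V$, and $\gamma$ modulo $2\pi$ return to their
initial values, and that $X>0$. Its duration is arbitrary. A cycle uses the fuel
weight $CWJ$ per unit of distance, where
$$
J:=\frac1X\int\frac TW\,dt .
$$

In terms of the {\em pressure ratio} $R=\rho V^2S/(2W)$ of \cite{schaback} and the
{\em load factor} $n=L/W$, we have $D/W=C_{D_0}R+Kn^2/R$. Let $\VL$ and $V_0$ be
the speeds at the ceiling that belong to $R_{L/D}=\sqrt{K/C_{D_0}}$ and
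$R_0=\sqrt3R_{L/D}$, and put
$$
\eps:=\sqrt{KC_{D_0}}=\frac1{2E},\qquad d:=\frac{4\eps}{\sqrt3}.
$$
By {\em classical level flight} we mean steady flight along the ceiling at speed
$V_0$. It has $T/W=d$ and $J=J_0:=d/V_0$. In our example, $d=0.0967$.

For calculations we choose a unit $U$ of speed, and we measure length, time, and
density in units of $U^2/g$, $U/g$, and $\rho_c$. Let $z\in[0,\delta]$ be the
scaled depth below the ceiling, with $\delta=g\Delta/U^2$, and abbreviate
$$
c=\cos\gamma,\qquad\tau=T/W,\qquad q=\rho V^2 .
$$
With primes for derivatives with respect to arc length $s$, we get $dt=ds/V$ and
\begin{equation}\label{eqArc}
x'=c,\quad z'=-\sin\gamma,\quad VV'=\tau-\frac DW-\sin\gamma,\quad
V^2\gamma'=n-c .
\end{equation}
In particular, $z''=-c(n-c)/V^2$. We take $U=\VL$ in Sections~\ref{SecBound}
and~\ref{SecSharp}, and $U=V_0$ afterwards. The letter $k$ stands for positive
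constants that may change from line to line.

%****************************************************************
\section{Range Bound}\label{SecBound}

The speed
$$
w:=\sqrt{V^2+2g(h-h_c+\Delta)},
$$
which a lossless dive to the floor would produce, measures the energy of the
aircraft. For given $w$, a unit of fuel buys the most energy at the floor, where
$V=w$. This energy can then be spent in a glide along the ceiling. If moving
between floor and ceiling were free, the best value of $1/J$ for this pattern
would be
\begin{equation}\label{eqM}
M(W):=\sqrt{\frac{2W}{\rho_cS}}\;\max_{R>0}\frac{\sqrt{R+r}}{C_{D_0}R+K/R},
\qquad r:=\frac{\rho_cg\Delta}{W/S}.
\end{equation}
The layer enters through a second pressure ratio $r$, and $r=0$ gives the
classical maximizer $R_0$. The function $M$ increases with $W$, because $W(R+r)$
does so for each fixed $R$.

\begin{theorem}\label{ThBound}
Consider a flight with initial values $W_i,w_i$ and final values $W_f,w_f$, and
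assume that at the initial weight
\begin{equation}\label{eqThick}
\Delta+\frac{\VL^2}{2g}\le1.6\,H .
\end{equation}
Then
\begin{equation}\label{eqRange}
X\le\frac1C\int_{W_f}^{W_i}M(W)\frac{dW}W
+\frac{M(W_i)w_i-M(W_f)w_f+2\VL^2(W_i)}{g}.
\end{equation}
Under \eqref{eqThick}, every cycle satisfies $J\ge1/M(W)$.
\end{theorem}

To prepare the proof, we fix $W$, take $U=\VL$, and write $v=V^2$. Then
$$
\frac DW=\eps N,\quad N=q+\frac{n^2}q,\quad w^2=v+2(\delta-z),\quad
ww'=\tau-\eps N ,
$$
and $M=\VL/(\eps\mu)$ with
\begin{equation}\label{eqmu}
\mu:=\min_{v>0}\frac{v+1/v}{\sqrt{v+2\delta}} .
\end{equation}
Let $v=p$ be a minimizer, and put $w_*=\sqrt{p+2\delta}$ and $P=p+1/p=\mu w_*$.
Stationarity means
\begin{equation}\label{eqtheta}
\theta:=\frac p{2w_*^2}=\frac{p^2-1}{p^2+1},\qquad\text{that is,}\qquad
\delta=\frac{p(3-p^2)}{4(p^2-1)} .
\end{equation}
Hence $p$ is unique, lies in $(1,\sqrt3)$, and is a decreasing function of
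$\delta$. Also, $0<\theta<1/2$ and $2\theta\le p^2-1$.

The total derivative that we need comes from
$$
\Phi:=w+\frac{2\eps}{w_*}\sin\gamma .
$$
By \eqref{eqArc},
\begin{equation}\label{eqId}
\frac\tau V-\Phi'-\eps\mu c=\tau\Big(\frac1V-\frac1w\Big)+\eps\sigma,\qquad
\sigma:=\frac Nw-\frac{2c(n-c)}{w_*v}-\mu c .
\end{equation}
The thrust term on the right is nonnegative since $V\le w$, and $\sigma$ contains
neither $\eps$ nor $\tau$. We put $t=v/p$ and
\begin{equation}\label{eqOmega}
\omega:=\frac w{w_*},\qquad
\Omega:=\omega+\frac{(1-\omega)^2}2+\frac z{w_*^2}=1+\theta(t-1).
\end{equation}
Completing the square in $n$ gives
\begin{equation}\label{eqsigma}
\sigma=\frac{(n-\rho\omega c)^2}{qw}+\frac{\varphi(\rho,\omega)}{w_*},\qquad
\varphi(\rho,\omega):=\frac{\rho v}\omega+\frac{c^2(2-\rho\omega)}v-Pc .
\end{equation}

\begin{lemma}\label{LemAlg}
Assume \eqref{eqThick}. There is $k>0$, depending only on $\delta$, such that for
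all $z\in[0,\delta]$ and $|c|\le1$
$$
\varphi(\rho,\omega)\ge
\begin{cases}1-\omega/\Omega&\text{if }v\ge1,\\ k|c|&\text{if }0<v<1.\end{cases}
$$
In particular, $\sigma\ge0$.
\end{lemma}

\begin{proof}
We keep $v$ and $c$ fixed and first evaluate $\varphi$ at $(1,\Omega)$. From
\eqref{eqtheta} we get $vP\Omega=(p^2-1)t^2+2t$, and therefore
$$
v\Omega\,\varphi(1,\Omega)=(t-c)^2+(p^2-1)t^2(1-c)-\theta^2c^2(t-1)^2 .
$$
Since $c(t-1)=(t-c)-t(1-c)$ and $1-c\le2$, we have
$$
\theta^2c^2(t-1)^2\le2\theta^2(t-c)^2+4\theta^2t^2(1-c)
\le\tfrac12(t-c)^2+(p^2-1)t^2(1-c).
$$
Both $\omega$-dependent terms of $\varphi$ decrease in $\omega$, and
$\omega\le\Omega$. Thus, for all $v>0$,
\begin{equation}\label{eqrho1}
\varphi(1,\omega)\ge\frac{(t-c)^2}{2v\Omega}
+\frac v\omega\Big(1-\frac\omega\Omega\Big),
\qquad 1-\frac\omega\Omega\ge\frac{(1-\omega)^2}{1+\omega^2}.
\end{equation}

Let $v\ge1$. Then $\omega^2\le(v+2\delta)/(1+2\delta)\le v\le v^2$. So the
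coefficient $v/\omega-c^2\omega/v$ of $\rho$ in $\varphi$ is nonnegative, and the
claim follows from $\rho\ge1$ and \eqref{eqrho1}.

Let $v<1$. Then $\Omega<1$ and $\omega<\sqrt{1+2\delta}/w_*<1$, so \eqref{eqrho1}
bounds $\varphi(1,\omega)$ from below by a positive multiple of
$(t-c)^2/(2t)+3t/2\ge|c|$. Because $\varphi$ is affine in $\rho$, it suffices to
prove such a bound at one density $\bar\rho\ge\rho$ as well. We take
$$
\bar\rho:=\frac{1+\sqrt{1-\xi^2}}\omega,\qquad
\xi:=\frac w{\sqrt{1+2\delta}}\in(\omega,1).
$$
Then $\bar\rho\omega(2-\bar\rho\omega)=\xi^2$ and
$$
\omega\,\varphi(\bar\rho,\omega)=\bar\rho v+\frac{c^2\xi^2}{\bar\rho v}-\mu wc
\ge\Big(\frac2{\sqrt{1+2\delta}}-\mu\Big)w_*\,\omega\,|c| .
$$
The bracket is positive, since $v=1$ is not the minimizer in \eqref{eqmu}.

It remains to check $\rho\le\bar\rho$. As a power series in $\zeta^2$, the
function $\sinh^2\zeta=\zeta^2+\zeta^4/3+\dots$ has successive coefficient ratios
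of at most $1/3$. This implies $(3-\zeta^2)\sinh^2\zeta\le3\zeta^2$, and so
$\coth^2\zeta\ge\zeta^{-2}+2/3\ge1.6/\zeta$ for $\zeta>0$. Taking
$\zeta=\log\rho$ and using $v<1$ and \eqref{eqThick}, we find
$$
1-\xi^2\ge\frac z{\delta+1/2}\ge\frac\zeta{1.6}\ge\tanh^2\zeta .
$$
Hence $\bar\rho\ge(1+\sqrt{1-\xi^2})/\xi\ge(1+\tanh\zeta)\cosh\zeta=\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThBound}]
For a cycle, integrate \eqref{eqId} and use $\sigma\ge0$. On a flight,
\eqref{eqThick} persists because $W$ does not increase. At almost every instant we
apply \eqref{eqId} with the coefficients that belong to the current weight. In
physical units this gives
$$
\dot x\le M(W)\Big(\frac TW-\frac{\dot w}g\Big)
-\Lambda(W)\frac d{dt}(1+\sin\gamma),\qquad
\Lambda:=\frac{2\VL^2}{gP}=\frac{8\Delta\theta}{3-p^2}.
$$
Since $\delta$ is proportional to $1/W$, the quantities $p$, $\theta$, and
$\Lambda$ increase with $W$, as does $M$. Integration by parts therefore produces
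the nonpositive integrands $w\dot M/g$ and $(1+\sin\gamma)\dot\Lambda$, which we
drop. The boundary terms containing $\Lambda$ sum to at most
$2\Lambda(W_i)\le2\VL^2(W_i)/g$, and $T\,dt=-dW/C$ yields \eqref{eqRange}.
\end{proof}

Of the atmosphere, the proof used only
$\rho_c\le\rho\le\rho_c\exp((h_c-h)/H)$, and any drag beyond $\eps NW$ improves
the inequalities. Theorem~\ref{ThBound} thus also covers spoilers and wave drag.
It covers banked flight too, if $n$ is the component of the load factor in the
vertical plane and $X$ is the length of the ground track.

For $V_0=200$~m/s, condition \eqref{eqThick} admits layers of up to 13.2~km. For a
layer of 2000~ft we get $p\approx1.475$ and $MJ_0\approx1.151$. No engine and no
maneuver lets a cycle in this layer gain more than 15.1\% in range over classical
level flight.

%****************************************************************
\section{Dive-and-Glide Cycles}\label{SecSharp}

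We now let $\eps\to0$ by scaling $C_{D_0}$ and $K$ with a common factor. All other
data stay fixed, and so do $\VL$, $\delta$, and $\mu$. Long cycles need few dives,
but they let $w$ drift away from $w_*$. Balancing the two losses gives the
exponent $2/3$, which is familiar from other singularly perturbed nonconvex
problems \cite{mueller}.

\begin{theorem}\label{ThSharp}
Assume \eqref{eqThick}, fix $\tau_{max}\in(0,\infty]$, and let $J_\eps$ be the
infimum of $J$ over all cycles with $0\le T/W\le\tau_{max}$. There are $k_1,k_2>0$
such that for all sufficiently small $\eps$
$$
1+k_1\eps^{2/3}\le MJ_\eps\le1+k_2\eps^{2/3}.
$$
\end{theorem}

\begin{proof}
Fix $b_0>0$ with $w_*-b_0>\sqrt{1+2\delta}$, and call $|w-w_*|\le b_0$ the
{\em zone}. In the zone, $v$ is bounded and $v\ge w^2-2\delta>1$.

For the upper estimate, take a smooth path with four phases:
\begin{enumerate}
\item a climb from floor to ceiling, of a shape independent of $\eps$,
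\item a level section of length $\eps^{-2/3}$ along the ceiling,
\item a descent to the floor, of a shape independent of $\eps$,
\item a level section of length one along the floor.
\end{enumerate}
On this path, $w$ determines $v$ and $n=c+v\gamma'$, and $N$ is bounded in the
zone. Start with $w=w_*$ and fly the first three phases at zero thrust by solving
$w'=-\eps N/w$. Then $w$ drops by $O(\eps^{1/3})$ and stays in the zone. In the
last phase, let $w$ return linearly to $w_*$. The required thrust
$\tau=ww'+\eps N$ is positive and $O(\eps^{1/3})$, hence admissible. Since thrust
is used only where $V=w$,
$$
\int\frac\tau V\,ds=\int\frac\tau w\,ds=\eps\int\frac Nw\,ds .
$$
In the second phase, $N/w$ is the function in \eqref{eqmu} at
$v=p+O(\eps^{1/3})$, so it equals $\mu+O(\eps^{2/3})$. The other phases contribute
$O(1)$ to $\int N/w\,ds$ and to $X$. This proves the upper estimate.

For the lower estimate, put $b=\eps^{1/3}$. Choose a $C^1$ function $B(w)$ that
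vanishes outside the zone and satisfies $|B|\le2$ and $-k\le B'\le1/b$, with $k$
independent of $\eps$ and with $B'=1/b$ for $|w-w_*|\le b$. For a constant
$\lambda>0$, let
$$
\Psi:=\eps\lambda\chi(z)B(w),\qquad\chi(z):=1-z^2/\delta^2 .
$$
The coefficient of $\tau$ in $\Psi'$ vanishes outside the zone. Inside, for small
$\eps$, it is
$$
\frac{\eps\lambda\chi B'}w\le\frac{2\lambda\eps^{2/3}(\delta-z)}{\delta w}
\le\frac{\delta-z}{w^3}\le\frac1V-\frac1w .
$$
So \eqref{eqId} gives $\tau/V-(\Phi+\Psi)'-\eps\mu c\ge\eps\tilde\sigma$, where
$\tilde\sigma=\sigma$ outside the zone and
$$
\tilde\sigma=\sigma+\frac{\eps\lambda\chi B'N}w-\frac{4\lambda z}{\delta^2}
$$
inside. Outside, Lemma~\ref{LemAlg} and \eqref{eqrho1} show $\sigma\ge k|c|$.
Inside, we put $e=n-\rho\omega c$ and get from \eqref{eqOmega}, \eqref{eqsigma},
and Lemma~\ref{LemAlg} that
$$
\sigma\ge k_0\big(z+(w-w_*)^2+e^2\big),\qquad 1\le N=O(1+e^2),
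$$
with a fixed $k_0>0$. Take $\lambda=k_0\delta^2/8$. If $|w-w_*|\le b$, then
$\tilde\sigma\ge k_0z/2+\lambda\eps^{2/3}\chi/w$, and $z+\chi(z)$ has a positive
minimum. In the rest of the zone,
$\tilde\sigma\ge k_0(\eps^{2/3}+e^2)-O(\eps(1+e^2))$. In all cases
$\tilde\sigma\ge k\eps^{2/3}c$ for small $\eps$, and integration over a cycle
finishes the proof.
\end{proof}

%****************************************************************
\section{Thrust Restrictions}\label{SecThrust}

The cycles above use a thrust that is small compared with weight but large
compared with drag. From now on we require
\begin{equation}\label{eqLimits}
(1-\alpha)\,d\le T/W\le(1+\beta)\,d,\qquad0<\alpha\le1,\quad0<\beta<\infty ,
\end{equation}
which includes positive idle thrust. We switch to the unit $U=V_0$ and redefine
$\delta$ and $N$ accordingly:
$$
\delta=\frac{g\Delta}{V_0^2},\quad F:=\frac{V_0^2}{gH},\quad\rho=e^{Fz},\quad
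\frac DW=dN,\quad N=\frac14\Big(3q+\frac{n^2}q\Big).
$$
The numbers $F,\alpha,\beta$ are fixed, and constants may depend on them. Let
$\Sigma(d,\delta)\ge0$ be the supremum of the {\em saving} $1-J/J_0$ over all
cycles that obey \eqref{eqLimits}.

\begin{theorem}\label{ThThin}
Let $\Gamma=\alpha(\beta-F/2)_+/(\alpha+\beta)$. There are $\delta_0,k>0$ such
that for all $d>0$ and $\delta\le\delta_0$
$$
\Sigma(d,\delta)\le\Gamma\delta+k\delta^2,\qquad\text{and}\qquad
\Sigma(d,\delta)=0\quad\text{if }\beta<F/2 .
$$
If $\delta\to0$ and $\delta/d^4\to\infty$, then
$\Sigma(d,\delta)/\delta\to\Gamma$.
\end{theorem}

We have to estimate the {\em excess} of a cycle,
$$
\cE:=X\Big(\frac J{J_0}-1\Big)=\int\Big(\frac\tau{d\,V}-c\Big)ds .
$$
Choose a reference depth $z_0\in[0,\delta]$ and define
$$
\hat V=\max(V,\tfrac12),\quad
\hat w=\sqrt{\max\big(V^2+2(z_0-z),\tfrac14\big)},\quad
a=1-\frac1{\hat w},\quad j=\frac{a'}d .
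$$
Then $|a|\le1$. Because $(V^2/2-z)'=\tau-dN$, the quotient $(\tau-dN)/\hat w$ is a
total derivative. Moreover, $j=(\tau/d-N)/\hat w^3$ where $\hat w>1/2$, and $j=0$
almost everywhere else. The terms $z''/2$ and $(zz')'=\sin^2\gamma+zz''$ also
integrate to zero. With $\tau/V\ge\tau/\hat V$ we obtain
\begin{equation}\label{eqL}
\begin{gathered}
\cE\ge\int\cL\,ds,\\
\cL:=\frac N{\hat V}-c+\frac{z''}2+\sin^2\gamma+zz''
+\Big(\frac\tau d-N\Big)\Big(\frac1{\hat V}-\frac1{\hat w}\Big),
\end{gathered}
\end{equation}
with equality if $V\ge1/2$ throughout. We measure the deviation from classical
level flight by $m:=|V-1|+|n-1|+(1-c)$ and introduce the positive definite form
$$
Q(a,b):=\tfrac32a^2+\tfrac12ab+\tfrac14b^2 .
$$

\begin{lemma}\label{LemThin}
The following holds uniformly in $d$ and $z_0$.

{\rm(i)} If $m+\delta$ is small, then $j=\tau/d-1+O(m+\delta)$ and
\begin{align*}
\cL={}&\tfrac12Fz+(z_0-z)j+Q(a,z'')+\tfrac52(1-c)\\
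&+O\big((m+\delta)(z+z_0+(1-c)+a^2+z''^2)\big).
\end{align*}

{\rm(ii)} For each $m_0>0$ there is $k>0$ such that, for sufficiently small
$\delta$, we have $\cL\ge k(1+|j|+|z''|)$ wherever $m>m_0$.
\end{lemma}

\begin{proof}
(i) Since $n=c-V^2z''/c$, the first four terms of $\cL$ form a smooth function of
$(V,z'',c,z)$ near $(1,0,1,0)$. Its derivatives with respect to $z$ and $c$ at
this point are $F/2$ and $-5/2$. For $c=1$ and $z=0$ it equals
$$
\frac{3V+V^{-3}}4-1+\frac{z''}2\Big(1-\frac1V\Big)+\frac{Vz''^2}4,
$$
which is $Q(1-1/V,z'')$ up to cubic terms. Now use the formula for $j$ and
$a-(1-1/V)=1/V-1/\hat w=(z_0-z)(1+O(m+\delta))$.

(ii) Put $\cN=1+V^2/\hat V+n^2/(V^2\hat V)+c^2/V^2$. We have
$\hat V/\hat w=1+O(\delta)$, and $N/\hat V$, $j$, and $z''$ are $O(\cN)$. Hence
$\cL=\cL_0+O(\delta\cN)$, where $\cL_0$ is the value for $z=z_0=0$:
$$
\cL_0=\frac{(n-\hat Vc)^2}{4V^2\hat V}+\frac{3V^2}{4\hat V}
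+\frac{c^2(2-\hat V)}{4V^2}-c+\sin^2\gamma .
$$
It suffices to show $\cL_0\ge k\cN$ for $m>m_0$. If $V\le1/2$, the second and
third terms sum to at least $3|c|/2$, so
$$
\cL_0\ge\frac{(n-c/2)^2}{2V^2}+\frac{V^2}2+\frac{c^2}{8V^2}+\sin^2\gamma\ge k\cN .
$$
If $V\ge1/2$, then $(2-V)/(4V^2)\le3/2$. Comparing the last four terms with their
value at $c=1$ gives
$$
\cL_0\ge\frac{(n-Vc)^2}{4V^3}+\frac{(V-1)^2(3V+2)}{4V^2}+\frac{(1-c)^2}2 .
$$
This shows $\cN=O(1+\cL_0)$. The right-hand side vanishes only for $m=0$ and tends
to infinity with $V+|n|$, so it has a positive lower bound for $m>m_0$.
\end{proof}

We also need {\em test cycles}. Let $y(\xi)$ and $u(\xi)$ be smooth functions with
a common period, such that $0\le y\le Y$ and $-\alpha<u'<\beta$. Primes on $y$ and
$u$ always refer to $\xi$. For a length $\ell$, take $z_0=0$, $\delta=d\ell^3Y$,
and
$$
z=d\ell^3y(s/\ell),\qquad\hat w=1+d\ell\,u(s/\ell),\qquad V^2=\hat w^2+2z .
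$$
Define $\gamma=-\arcsin z'$, and read off $n$ and $\tau=dN+\hat w\hat w'$ from
\eqref{eqArc}. Let $d\ell\to0$ and $d\ell^3\to0$. Then $m\to0$ and
$\tau/d=1+u'+o(1)$, so \eqref{eqLimits} holds eventually. Furthermore,
$z''=d\ell y''$, $a=d\ell(u+o(1))$, and $1-c=O(d^2\ell^4)=o(d\ell^3)$. With
integrals over one period in $\xi$, Lemma~\ref{LemThin}(i) gives
\begin{equation}\label{eqTest}
\frac\cE\ell=d\ell^3\int\Big(\frac F2-u'\Big)y+d^2\ell^2\int Q(u,y'')
+o(d\ell^3+d^2\ell^2).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{ThThin}]
Take $z_0=\Gamma\delta/\alpha$. The expression $Fz/2+(z_0-z)(\tau/d-1)$ is affine
in $z$, and by \eqref{eqLimits} it is at least $-\Gamma\delta$ at $z=0$ and at
$z=\delta$. Fix a small $m_0$. For $m\le m_0$ we have
$m=O(|a|+|z''|+(1-c)+\delta)$, so Lemma~\ref{LemThin}(i) and Young's inequality
give
$$
\cL\ge-(\Gamma\delta+k\delta^2)+\tfrac12(1-c)\ge-(\Gamma\delta+k\delta^2)\,c
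$$
for small $\delta$. For $m>m_0$, the resulting bound on $\cL$ follows from
Lemma~\ref{LemThin}(ii). Integration proves the estimate for $\Sigma$. If
$\beta<F/2$, then $z_0=0$, and for $m\le m_0$ we even have
$\cL\ge(F/2-\beta-O(m_0+\delta))z\ge0$. Hence $\Sigma=0$.

For the last claim we may assume $\beta>F/2$. Use \eqref{eqTest} with $Y=1$ and
$\ell=(\delta/d)^{1/3}$. Then $d^2\ell^2=\delta\,(d^4/\delta)^{1/3}=o(\delta)$, so
the saving divided by $\delta$ tends to the mean value of $(u'-F/2)y$. Let
$(u',y)$ approximate $(\beta,1)$ on the fraction $\alpha/(\alpha+\beta)$ of the
period and $(-\alpha,0)$ on the rest. The mean value then comes arbitrarily close
to $\Gamma$.
\end{proof}

For $V_0=200$~m/s we have $F=0.451$, and a thrust reserve below 22\% rules out any
saving in sufficiently thin layers. For $\alpha=0.9$ and $\beta=0.5$, the leading
term $\Gamma\delta$ amounts to 0.13\% per 100~ft.

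%****************************************************************
\section{Variational Problem}\label{SecVP}

The two integrals in \eqref{eqTest} have equal weight if $\ell=d$, that is, for a
thickness of order $d^4$. This leads to the functional
$$
I(y,u):=\int\Big(\frac F2y+Q(u,y'')+uy'\Big)d\xi ,
$$
taken over one period. A pair $(y,u)$ is {\em admissible} if $y\ge0$ is locally in
the Sobolev space $H^2$, if $u$ is Lipschitz with $-\alpha\le u'\le\beta$, and if
both have a common period, which is arbitrary. The {\em critical height} is
$$
Y^*:=\sup\{Y\ge0:\ I(y,u)\ge0\text{ for all admissible pairs with }y\le Y\}.
$$
For $\lambda>0$, the pair $(\lambda^3y(\xi/\lambda),\lambda u(\xi/\lambda))$ is
admissible along with $(y,u)$, and its value of $I$ is
\begin{equation}\label{eqScale}
\lambda^4\int\Big(\frac F2-u'\Big)y+\lambda^3\int Q(u,y'').
\end{equation}
If $\beta\le F/2$, both integrals are nonnegative. If $\beta>F/2$, the first is
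negative for a nonzero $y$ supported where $u'>F/2$, and it dominates for large
$\lambda$. Therefore
\begin{equation}\label{eqFinite}
Y^*<\infty\quad\text{if and only if}\quad\beta>F/2 .
\end{equation}

Without the restriction on $u'$, the best $u$ for a given $y$ is
$u=-(y'+y''/2)/3$. Since $y'y''$ integrates to zero, this gives
\begin{equation}\label{eqElim}
I(y,u)\ge\int\Big(\frac5{24}y''^2-\frac16y'^2+\frac F2y\Big).
\end{equation}
The integrand is concave in the slope. Only the curvature term, which a
quasi-steady model does not contain, prevents chattering. The substitution
\begin{equation}\label{eqSubst}
y(\xi)=\tfrac{15}8F\,f\big(2\xi/\sqrt5\big)
\end{equation}
turns the right-hand side of \eqref{eqElim} into a positive multiple of
$$
I_0(f):=\int\big(f''^2-f'^2+2f\big).
$$
This is also the energy of a heavy compressed beam on a rigid support, as in the
buckling of pipelines \cite{hobbs}. The Euler-Lagrange equation $f''''+f''+1=0$
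has the solutions
$$
f_*(\xi)=1-\cos\xi-\tfrac12\xi^2+A(\xi-\sin\xi)
$$
with $f_*=f_*'=f_*''=0$ at zero. They satisfy
\begin{equation}\label{eqFirst}
f_*'''+f_*'=A-\xi,\qquad
f_*'f_*'''-\tfrac12f_*''^2+\tfrac12f_*'^2+f_*=0 .
\end{equation}
For $\xi_0\in(0,2\pi)$ take $A=(\xi_0-\sin\xi_0)/(1-\cos\xi_0)$. This quotient has
the positive derivative $(2-\xi_0\cot(\xi_0/2))/(1-\cos\xi_0)$. Hence $f_*'>0$ on
$(0,\xi_0)$ and $f_*'(\xi_0)=0$, and \eqref{eqFirst} gives the height
$$
Y_0:=f_*(\xi_0)=\tfrac12f_*''(\xi_0)^2=\tfrac12\big(2-\xi_0\cot(\xi_0/2)\big)^2 .
$$
Integration by parts shows that the value of $I_0(f_*)$ on $[0,\xi_0]$ is
\begin{equation}\label{eqRoot}
\int_0^{\xi_0}f_*-f_*'''(\xi_0)Y_0
=\frac{A\xi_0^2}2-\frac{\xi_0^3}6-(A-\xi_0)Y_0 .
\end{equation}
This is about $1.45$ for $\xi_0=4.87$ and about $-0.84$ for $\xi_0=4.88$. We fix a
zero $\xi_0$ of \eqref{eqRoot} in between. Then $A<7.05$, and numerically
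$$
\xi_0\approx4.876,\qquad Y_0\approx30.0,\qquad
\kappa:=\tfrac{15}8Y_0\approx56.3 .
$$

\begin{lemma}\label{LemVP}
We have $Y^*\ge\kappa F$, with equality if $\alpha\ge3.5F$ and $\beta\ge4.5F$.
\end{lemma}

\begin{proof}
For the inequality we must show $I_0(f)\ge0$ for periodic $f$ with
$0\le f\le Y_0$. The integrand is nonnegative where $f'=0$. So it suffices to
consider one interval on which $f'\ne0$, with $f'=0$ at both ends. By reflection,
$f$ increases there. Subtracting the minimum does not increase $I_0$, and
$I_0(\lambda f)\le\lambda^2I_0(f)$ for $\lambda\ge1$. We may thus assume that $f$
rises from $0$ to $Y_0$.

Now take $f$ as the independent variable and $\psi=(f')^{3/2}$ as the unknown, a
substitution known from second-order Lagrangian systems \cite{vandenberg}. Then
$\psi\in H^1_0(0,Y_0)$ is positive inside the interval, and
$$
I_0=\int_0^{Y_0}\Big(\frac49\psi_f^2-\psi^{2/3}+2f\psi^{-2/3}\Big)df .
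$$
This integrand is convex in $(\psi,\psi_f)$. For the function $\psi_*$ that
belongs to $f_*$, the second identity in \eqref{eqFirst} becomes the
Euler-Lagrange equation
$$
-\tfrac89(\psi_*)_{ff}=\tfrac23\psi_*^{-1/3}+\tfrac43f\psi_*^{-5/3}.
$$
On $[t,Y_0-t]$, the integral for $\psi$ minus that for $\psi_*$ is therefore at
least the boundary term $[\frac89(\psi_*)_f(\psi-\psi_*)]_t^{Y_0-t}$. At both ends
$\psi-\psi_*=O(t^{1/2})$, while $(\psi_*)_f=\frac32f_*''/\sqrt{f_*'}$ is $O(1)$ at
the lower and $O(t^{-1/4})$ at the upper end. Letting $t\to0$ gives
$I_0(f)\ge I_0(f_*)=0$.

For the converse, extend $f_*$ evenly with period $2\xi_0$. The extension has a
Lipschitz second derivative and satisfies $(f_*''+1)^2+f_*'''^2=1+A^2$. Define $y$
by \eqref{eqSubst} and $u=-(y'+y''/2)/3$. Then
$u'=-\frac F2(f_*''+f_*'''/\sqrt5)$, so
$$
\Big|u'-\frac F2\Big|\le\frac F2\sqrt{\tfrac65(1+A^2)}<4F .
$$
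If $\alpha\ge3.5F$ and $\beta\ge4.5F$, the pair $(\lambda y,\lambda u)$ is
admissible for all $\lambda>1$ close to one. It has height $\lambda\kappa F$ and
gives equality in \eqref{eqElim}, and
$I_0(\lambda f_*)=2(\lambda-\lambda^2)\int f_*<0$.
\end{proof}

%****************************************************************
\section{Optimality of Level Flight}\label{SecLevel}

Lowering the floor cannot decrease $\Sigma$. Hence classical level flight is
optimal among all cycles below the {\em critical thickness}
$$
\delta^*(d):=\sup\{\delta:\ \Sigma(d,\delta)=0\},
$$
and it is not optimal above. The functional $I$ describes only gentle waves, but
no other maneuver changes the threshold to leading order.

\begin{theorem}\label{ThLevel}
For fixed $F,\alpha,\beta$ and cycles obeying \eqref{eqLimits},
$$
\lim_{d\to0}\frac{\delta^*(d)}{d^4}=Y^*\in[\kappa F,\infty].
$$
The limit is finite if and only if $\beta>F/2$, and it equals $\kappa F$ if
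$\alpha\ge3.5F$ and $\beta\ge4.5F$. If $0<Y<Y^*$ and $d$ is sufficiently small,
classical level flight is the only optimal cycle in the layer with $\delta=Yd^4$.
\end{theorem}

\begin{proof}
If $Y>Y^*$, there is an admissible pair with $y\le Y$ and $I<0$. After mollifying
both functions and shrinking $u$ slightly, we can use \eqref{eqTest} with $\ell=d$
and get $\cE=d^5(I+o(1))<0$. By \eqref{eqFinite} and Lemma~\ref{LemVP}, only the
last assertion remains to be proved.

Fix $Y<Y^*$. Below, integrals extend over one period in $\xi$, and $\|\cdot\|$ is
the $L^2$ norm. No constant depends on $d$, on the cycle, or on the period.

{\em Step 1: A margin in the variational problem.}
Choose $\lambda>1$ with $\lambda^3Y<Y^*$. For admissible pairs with $y\le Y$, the
expression \eqref{eqScale} is nonnegative, so $I\ge(1-1/\lambda)\int Q$. From
$\|y'\|^2=-\int yy''\le(Y\int y)^{1/2}\|y''\|$ and Young's inequality we get
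$$
\Big|\int uy'\Big|\le\frac F4\int y+O\Big(\int Q\Big).
$$
Together these show $I\ge k\int(Fy/2+Q)$. Replacing $u$ by $u/(1+2\eta)$ changes
all these integrals by $O(\eta)\int(Fy/2+Q)$. Hence there is $\eta\in(0,1/4)$ such
that
\begin{equation}\label{eqMargin}
(1-2\eta)\int\Big(\frac F2y+Q(u,y'')\Big)+\int uy'\ge0
\end{equation}
for all periodic pairs with $0\le y\le Y$ and $u'\in(1+2\eta)[-\alpha,\beta]$.

{\em Step 2: Rescaling a cycle.}
Take any cycle with $\delta=Yd^4$, and put $z_0=0$, $\xi=s/d$, $y=z/d^4$, and
$u=a/d^2$. Then $y''=z''/d^2$, $u'=j$, and $|u|\le d^{-2}$. By
Lemma~\ref{LemThin}(i) we can fix $m_0$ so that, for small $d$, on the set
$\cG=\{m\le m_0\}$
$$
\cL+zj\ge(1-\eta)\big(\tfrac12Fz+Q(a,z'')\big),\qquad
u'\in(1+\eta)[-\alpha,\beta].
$$
On the complement $\cB$, Lemma~\ref{LemThin}(ii) gives
$\cL+zj\ge k(1+|j|+|z''|)$. With
$$
Z_\cG:=\int_\cG\Big(\frac F2y+Q(u,y'')\Big),\qquad
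Z_\cB:=d^{-4}\int_\cB\big(1+|u'|+d^2|y''|\big),
$$
inequality \eqref{eqL} yields
\begin{equation}\label{eqSplit}
d^{-5}\cE\ge(1-\eta)Z_\cG+kZ_\cB+\int uy' .
\end{equation}
In terms of $Z=Z_\cG+Z_\cB$ we have
\begin{equation}\label{eqBad}
\begin{gathered}
\int_\cB(1+|u'|)\le d^4Z,\qquad\int_\cB(|u|+|y''|)\le d^2Z,\\
\|u\|^2+\|y'\|^2=O(Z),
\end{gathered}
\end{equation}
where the bound for $y'$ follows by splitting $-\int yy''$ over $\cG$ and $\cB$.
We shall modify $(y,u)$ until \eqref{eqMargin} applies, with errors that are small
multiples of $Z$.

{\em Step 3: Smoothing and clipping.}
Let $\cA$ denote convolution with a smooth even probability density supported in
$[-\nu,\nu]$, and let $y_1=\cA y$. Then $0\le y_1\le Y$, and $y_1'$ and $y_1''$
are $O_\nu(1)$, where the subscript indicates dependence on $\nu$. The function
$\zeta=y-\cA^2y$ satisfies $|\zeta|\le Y$ and $\|\zeta\|\le2\nu\|y'\|$. Thus
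$$
\|\zeta'\|^2=-\int\zeta\zeta''
\le2\|\zeta\|\,\|1_\cG y''\|+2Y\int_\cB|y''|=O\big((\nu+d^2)Z\big).
$$
Since $\cA$ is symmetric, it follows that
\begin{equation}\label{eqMoll}
\int(\cA u)y_1'=\int uy'-\int u\zeta'=\int uy'+O\big(\sqrt{\nu+d^2}\,Z\big).
\end{equation}
For each $\xi$, the function $G(u,b):=(1-2\eta)Q(u,b)+uy_1'(\xi)$ is convex.
Choose $k_\nu=O_\nu(1)$ so large that $u\,\partial_uG(u,y_1'')\ge0$ for
$|u|=k_\nu$, and let $u_1$ be $\cA u$ clipped to $[-k_\nu,k_\nu]$. With
derivatives of $G$ taken at $(u_1,y_1'')$, convexity gives
$$
G\big(\cA(1_\cG u),\cA(1_\cG y'')\big)\ge G(u_1,y_1'')
+\partial_uG\,(\cA u-u_1)-\nabla G\cdot\cA\big(1_\cB(u,y'')\big).
$$
The middle term on the right is nonnegative, and $\nabla G=O_\nu(1)$. We
integrate, apply Jensen's inequality to $Q$, and use \eqref{eqBad} to get
\begin{equation}\label{eqClip}
\int G(u_1,y_1'')\le(1-2\eta)\int_\cG Q(u,y'')+\int(\cA u)y_1'+O_\nu(d^2Z).
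\end{equation}

{\em Step 4: Restoring the thrust limits.}
We use a one-dimensional Lipschitz truncation in the spirit of \cite{acerbi}. Let
$e(\xi)$ be the distance of $u_1'(\xi)$ from the interval
$(1+\eta)[-\alpha,\beta]$. Neither convolution nor clipping increases the integral
of this distance, so $\int e\le\int_\cB|u'|\le d^4Z$. The function
$$
u_2(\xi):=\inf_{t\in\mathbb R}
\Big(u_1(\xi-t)+(1+2\eta)\max(\beta t,-\alpha t)\Big)
$$
is periodic, with $-k_\nu\le u_2\le u_1$ and $u_2'\in(1+2\eta)[-\alpha,\beta]$. If
$u_2(\xi)<u_1(\xi)$, then the mean of $e$ over some interval with endpoint $\xi$
exceeds $\eta\min(\alpha,\beta)$. The weak Hardy-Littlewood maximal inequality for
periodic functions has a constant independent of the period. So $u_2\ne u_1$ only
on a set of measure $O(d^4Z)$ per period, and
$$
\int G(u_2,y_1'')=\int G(u_1,y_1'')+O_\nu(d^4Z).
$$

Now apply \eqref{eqMargin} to $(y_1,u_2)$. With
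$\int y_1=\int y\le\int_\cG y+Yd^4Z$, \eqref{eqMoll}, and \eqref{eqClip} we obtain
$$
0\le(1-2\eta)Z_\cG+\int uy'+O\big(\sqrt{\nu+d^2}\,Z\big)+O_\nu(d^2Z).
$$
Inserting this into \eqref{eqSplit} gives
$$
d^{-5}\cE\ge\eta Z_\cG+kZ_\cB-O\big(\sqrt{\nu+d^2}\,Z\big)-O_\nu(d^2Z).
$$
If we choose first $\nu$ and then $d$ small, the right-hand side is at least a
positive multiple of $Z$. Finally, $Z=0$ forces $z=0$ and $V=1$, which is
classical level flight.
\end{proof}

For $V_0=130$~m/s we have $F=0.19$, and the explicit constant applies if
$\alpha\ge0.67$ and $\beta\ge0.86$. The leading term $\kappa Fd^4V_0^2/g$ of the
critical thickness is then about 1.6~m, and the critical wave $f_*$ is about
1.8~km long. For $V_0=200$~m/s the leading term is at least 9~m, whatever the
thrust limits are.

%****************************************************************
\section{Conclusion}

Under the thickness condition \eqref{eqThick}, replacing $\sqrt R$ by $\sqrt{R+r}$
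in the classical range formula bounds every point-mass flight in an altitude
layer, up to the boundary terms in \eqref{eqRange}. For cycles, the bound cannot
be improved by a factor that is independent of the lift-to-drag ratio. In thin
layers, classical level flight is optimal if the relative thrust reserve is below
$V_0^2/(2gH)$. For a larger reserve and large $E$, it is optimal only up to a
thickness of order $E^{-4}V_0^2/g$.

Theorem~\ref{ThBound} is exact and allows for decreasing weight. The other
theorems are asymptotic and assume frozen weight, and we have not estimated their
error terms for a given aircraft. Wind, pitch dynamics, engine lag, and a
dependence of specific fuel consumption on speed or thrust are not modeled. The
exact best saving in a thick layer under the thrust limits \eqref{eqLimits}
remains open.

\end{document}
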